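# PURE NOISE CAN MAKE THE HIGHEST POSTERIOR MODEL NEARLY FULL

Claude

*Autonomous unpublished manuscript*

Orthogonal regression theory portrays the highest posterior spike and slab model as a sparse, BIC-like selector. We determine the order of the maximal correlation $\mu$ among $K$ regressors at which this picture fails. Errors are normal with known variance and the slabs share one fixed hypervariance. In this summary the model prior is uniform and $K=\lfloor n^a\rfloor$ with $0<a<1/2$. If $K\mu^2/\log n$ stays below a constant smaller than one, a fixed true model is recovered on every design. If $K\mu^2\ge 5\log n$, there are designs on which a positive fraction of the regressors is selected from pure noise. This fraction can be made to tend to one if and only if $K\mu^2/\log n\to\infty$. When $\mu$ is bounded by a negative power of $K$, or is unrestricted, the smallest possible expected number of rejected noise variables has exact order $\min\{K,\mu^{-2}\log n\}$. Under the rescaled hierarchy, the orthogonal false inclusion rate under pure noise, which is at most 0.32, persists if $K\mu^2\to0$. It can tend to one whenever $K\mu^2\to\infty$, provided the hypervariance exceeds an absolute constant, and for every hypervariance if correlations are unrestricted.

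## 1. INTRODUCTION

A common way to select variables in a Bayesian regression is to report the model with the largest posterior probability. Part of the appeal of this rule is that it seems to guard against overfitting automatically. Integrating a coefficient out of the likelihood costs about $\log n$ on the deviance scale, as in the Bayesian information criterion (BIC), so noise variables should be rejected even when all models are equally likely a priori.

Dey, Ishwaran, and Rao (2008) made this precise for spike and slab priors and orthogonal regressors. They showed that the highest posterior model is consistent and that it collapses to the null model when the coefficients are small. They also studied a rescaled hierarchy that removes the $\log n$ penalty. Under a uniform model prior, the price is that each noise variable is selected with positive probability, although this probability never exceeds $\mathbb P\{\chi_1^2\ge1\}\approx0.32$. On the basis of a data example and simulations, they suggested that the theory carries over, at least approximately, to correlated regressors.

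This paper determines how far it carries over in the worst case. We work with the linear model

$$\mathbf Y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\text{Normal}(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

where $\sigma^2$ is known and $\mathbf X$ is a nonrandom $n\times K$ matrix of full column rank. Its columns are standardized, and their pairwise correlations are at most $\mu$ in absolute value.

The consistency results for independent slabs that we know of rely on eigenvalue or sparsity conditions. The closest are those of Shang and Clayton (2011, Thms. 2.2 and 2.4). They allow a uniform model prior, a growing $K$, and an unknown variance, but require a polynomial lower bound on the smallest eigenvalue associated with the noise variables. Narisetty and He (2014) bound the nonzero eigenvalues from below and use prior inclusion probabilities of order $1/K$. Castillo, Schmidt-Hieber, and van der Vaart (2015) combine compatibility or coherence conditions with priors that strongly penalize model size. Barbieri, Berger, George, and Ročková (2021) study replicated regressors and show that a uniform model prior can force the inclusion of at least one replicate. We are not aware of an earlier threshold in $\mu$, or of an example in which the highest posterior model retains nearly every noise variable under a uniform prior and known variance.

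### 1.1. Main Results

The following statements assume (1), a uniform model prior, a common fixed hypervariance, and $K=\lfloor n^a\rfloor$ with $0<a<1/2$. The theorems themselves are more general.

1. Under the nonscaled hierarchy, consistency for a fixed true model and the collapse to the null model both hold on every design when $K\mu^2\le(1-\eta)\log n$ for some $\eta>0$. No eigenvalue condition is needed. They can fail when $K\mu^2\ge5\log n$.
2. Further above this threshold the failure can be almost total. Suppose that $\mu$ is at most a negative power of $K$, or that $\mu=1$. We construct designs on which, for a pure noise response, the highest posterior model contains all but $O(\mu^{-2}\log n)$ of the regressors.
3. The construction has the best possible order. On every design, at least a constant multiple of $\min\{K,\mu^{-2}\log n\}$ noise variables are rejected.
4. Under rescaling and pure noise, the orthogonal false inclusion rate remains valid when $K\mu^2\to0$. For hypervariances above an absolute constant, the rate can tend to one as soon as $K\mu^2\to\infty$. For an arbitrary hypervariance it can do so when $K\mu^3/\log K\to\infty$.

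### 1.2. The Effect of Correlation on Model Selection

Table 1 summarizes the nonscaled case. The transition occurs when the correlations are of order $\sqrt{\log n/K}$, which tends to zero. In every row of the table BIC selects the null model with probability tending to one, whatever the design (see (A.2)). Thus vanishing correlations are enough to make BIC and its supposed Bayesian counterpart disagree on almost every variable.

**Table 1.** Number of variables selected from pure noise, with probability tending to one. The hierarchy is nonscaled, the model prior is uniform, and $K=\lfloor n^a\rfloor$ with $0<a<1/2$. The constants $c$ and $C$ are positive and vary between entries.

| Correlation bound | On every design | On some design |
|---|---|---|
| $K\mu^2/\log n\le1-\eta$ | $0$ | $0$ |
| $K\mu^2/\log n\ge5$ and bounded | at most $(1-c)K$ | at least $cK$ |
| $K\mu^2/\log n\to\infty$ | at most $K-c\mu^{-2}\log n$ | $(1-o(1))K$ |
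| none ($\mu=1$) | at most $K-c\log n$ | at least $K-C\log n$ |

One might expect orthogonality to be the least favorable case for false inclusions, because correlated noise variables compete to explain the same fluctuation. Breheny (2019) makes this argument for the lasso. For the highest posterior model the expectation is wrong by nearly the largest possible margin.

### 1.3. Organization of the Paper

Sections 2 and 3 give the notation and the two hierarchies. Section 4 identifies the range of correlations over which the orthogonal theory survives. Section 5 presents the nearly full models and the matching bound, and Section 6 is a discussion. Proofs are in the Appendixes.

## 2. NOTATION

A model is a subset $\alpha\subseteq\{1,\dots,K\}$, and $K_\alpha$ is its size. A subscript $\alpha$ extracts the corresponding columns, coordinates, or principal submatrix. We write $\mathbf P_\alpha$ for the orthogonal projection onto the span of the columns indexed by $\alpha$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The relation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

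### 2.1. The Class of Designs

Let $\mathbf G=\mathbf X'\mathbf X/n$. For $K\le n$ and $0<\mu\le1$, define

$$\mathcal X(\mu)=\{\mathbf X\in\mathbb R^{n\times K}:\ \mathbf G\text{ is nonsingular},\ G_{kk}=1,\ |G_{jk}|\le\mu\text{ for }j\ne k\}.$$

The choice $\mu=1$ leaves the correlations unrestricted. In asymptotic statements $K$, $\mu$, and $\mathbf X$ may depend on $n$.

### 2.2. Total Risk

Let $\alpha_0$ be the support of $\boldsymbol\beta_0$. As in Dey et al. (2008), the total risk of a selected model $\hat\alpha$ is the number of variables on which $\hat\alpha$ and $\alpha_0$ disagree. By *pure noise* we mean $\boldsymbol\beta_0=\mathbf 0$, in which case the total risk is $K_{\hat\alpha}$.

Our examples are stated for pure noise, but they do not depend on the true model being empty. If regressors with nonzero coefficients are appended orthogonally to the others, the posterior factorizes and selection among the noise variables is unchanged.

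## 3. BAYESIAN HIERARCHY

### 3.1. Spike and Slab Models

Under the prior, the coefficients are independent. Each is $\text{Normal}(0,\gamma)$ with probability $w$ and is zero otherwise. We assume throughout that $0<w\le1/2$ and put

$$\omega=2\log\frac{1-w}{w}\ge0.$$

The uniform model prior corresponds to $\omega=0$.

The *nonscaled* hierarchy uses the likelihood $\mathbf Y\sim\text{Normal}(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I)$. The *rescaled* hierarchy (Ishwaran and Rao, 2005; Dey et al., 2008) uses $\sqrt n\,\mathbf Y/\sigma\sim\text{Normal}(\mathbf X\boldsymbol\beta,n\mathbf I)$. To treat them together, define the effective hypervariance

$$\tau=n\gamma/\sigma^2\quad\text{(nonscaled)},\qquad\tau=\gamma\quad\text{(rescaled)},$$

and set $\mathbf z=\mathbf Y/\sigma$ and $\mathbf A=\sqrt{\tau/n}\,\mathbf X$. In both hierarchies, model $\alpha$ assigns to $\mathbf z$ the marginal law $\text{Normal}(\mathbf 0,\boldsymbol\Sigma_\alpha)$, where $\boldsymbol\Sigma_\alpha=\mathbf I+\mathbf A_\alpha\mathbf A_\alpha'$.

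### 3.2. The Highest Posterior Model

The highest posterior model $\hat\alpha$ minimizes

$$\Phi(\alpha)=\min_{\boldsymbol\theta}\left\{\|\mathbf z-\mathbf A_\alpha\boldsymbol\theta\|^2+\|\boldsymbol\theta\|^2\right\}+\operatorname{pen}(\alpha)+\omega K_\alpha,\tag{2}$$

where the minimum equals $\mathbf z'\boldsymbol\Sigma_\alpha^{-1}\mathbf z$ and

$$\operatorname{pen}(\alpha)=\log\det\boldsymbol\Sigma_\alpha=\log\det(\mathbf I+\tau\mathbf G_\alpha).$$

Our results hold however ties are broken. With $\boldsymbol\xi=\mathbf A'\mathbf z$, we have

$$\Phi(\alpha)-\Phi(\emptyset)=-\boldsymbol\xi_\alpha'(\mathbf I+\tau\mathbf G_\alpha)^{-1}\boldsymbol\xi_\alpha+\operatorname{pen}(\alpha)+\omega K_\alpha.\tag{3}$$

Under pure noise $\boldsymbol\xi\sim\text{Normal}(\mathbf 0,\tau\mathbf G)$, so the law of $\hat\alpha$ depends on the design only through $\mathbf G$. We may then replace $\mathbf A$ by any matrix with Gram matrix $\tau\mathbf G$, with any number of rows, and take $\mathbf z$ to be standard normal. Conversely, when $n\ge K$, every nonsingular correlation matrix equals $\mathbf X'\mathbf X/n$ for some $\mathbf X$.

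## 4. ASYMPTOTICS UNDER WEAK CORRELATION

In this section $\gamma$, $w$, and $\sigma^2$ are fixed. The first theorem extends to correlated designs the collapse to the null model and the consistency in probability found by Dey et al. (2008).

**THEOREM 1.** *Consider the nonscaled hierarchy. Suppose that $\mathbf X\in\mathcal X(\mu)$ and that, for some fixed $0<\eta<1/2$,*

$$K\le n^{1/2-\eta},\qquad K\mu^2\le(1-\eta)\log n.$$

*(i) If $\|\mathbf X\boldsymbol\beta_0\|^2=o(\log n)$, then $\mathbb P\{\hat\alpha=\emptyset\}\to1$.*

*(ii) If $\mu\to0$ and the nonzero coefficients of $\boldsymbol\beta_0$ are fixed in number and value, then $\mathbb P\{\hat\alpha=\alpha_0\}\to1$.*

Once $\mu\ge1/(K-1)$, the class $\mathcal X(\mu)$ contains designs arbitrarily close to singular, so the theorem reaches well beyond the range in which correlations control eigenvalues. The reason is that, in the worst case, a large model still pays for about $\mu^{-2}$ dimensions, at $\log n$ each, and it cannot gain much more than $K$ by fitting noise. The next result shows that this accounting is correct to within a factor of five.

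**THEOREM 2.** *Consider the nonscaled hierarchy with $w=1/2$ and pure noise. Suppose that $K\le n$, $K/(\log n)^3\to\infty$, and $K\mu^2\ge5\log n$. There are designs $\mathbf X\in\mathcal X(\mu)$ for which $\mathbb P\{K_{\hat\alpha}\ge cK\}\to1$, where $c>0$ is an absolute constant.*

Under rescaling and orthogonality, a noise variable is selected with probability $\mathbb P\{\chi_1^2\ge\psi^*\}$, where

$$\psi^*=(1+\gamma^{-1})\{\omega+\log(1+\gamma)\}\ge1$$

(Dey et al., 2008, Sect. 6.3). This rate is also stable under weak correlation.

**THEOREM 3.** *Consider the rescaled hierarchy with pure noise. If $K\to\infty$, $\mathbf X\in\mathcal X(\mu)$, and $K\mu^2\to0$, then $K_{\hat\alpha}/K\xrightarrow{\rm p}\mathbb P\{\chi_1^2\ge\psi^*\}$.*

## 5. NEARLY FULL MODELS

There is a natural reason to believe that 0.32 bounds the false inclusion rate on every design. Fix a model $\alpha$ and a column $\mathbf a_k$ of $\mathbf A$ with $k\notin\alpha$. Put $s=\mathbf a_k'\boldsymbol\Sigma_\alpha^{-1}\mathbf a_k$ and $u=\mathbf a_k'\boldsymbol\Sigma_\alpha^{-1}\mathbf z$. Then

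$$\Phi(\alpha\cup\{k\})-\Phi(\alpha)=-\frac{u^2}{1+s}+\log(1+s)+\omega.$$

Under pure noise $u$ is centered normal with variance at most $s$, and $(1+s)\log(1+s)\ge s$. Hence adding a given variable to a given model raises the posterior probability with chance at most $\mathbb P\{\chi_1^2\ge1\}$. In particular, the full model is never selected with probability above 0.32.

These are comparisons between fixed models. We now show that the maximization over models can defeat almost all of them at once.

### 5.1. A Least Favorable Design

The results of this subsection and the next are nonasymptotic and apply to both hierarchies. Define

$$\Lambda=\mu^{-2}\log(e+\tau K\mu^2)+\omega K.$$

**THEOREM 4.** *There are an absolute constant $\tau_0$ and, for each integer $r\ge1$, a constant $C_r$ with the following property. Let $K\le n$ and $\tau>0$, and suppose that $\mu=1$ or $\mu\le K^{-1/(2r)}$. Put $J^*=1$ if $\tau\ge\tau_0$, and $J^*=\max\{1,1/(\mu\tau)\}$ otherwise. Then there is a design $\mathbf X\in\mathcal X(\mu)$ such that, under pure noise,*

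$$\mathbb P\{K-K_{\hat\alpha}\le C_rJ^*\Lambda\}\ge1-e^{-\Lambda}.$$

The design has two kinds of regressors. The *block* regressors come in $N\asymp\Lambda$ groups. Each group offers many directions along which noise can be fitted, and the determinant in (2) makes it unprofitable to use more than one of them to any appreciable extent. Using a single direction, however, leaves a large error in one distinguished coordinate. The sign of that error can be chosen freely, but the error cannot be avoided.

Nearly all the remaining regressors form the *bulk*. They lie close to a subspace of dimension of order $\mu^{-2}$, so their combined penalty is only $O(\Lambda)$. Each has a very small component along the sum of the $N$ distinguished coordinates. The blocks can therefore fit the noise profitably if they align their errors and the bulk cancels them. The prior cost of this cancellation falls as it is shared among more bulk regressors, and it falls faster than the penalty rises. Almost the whole bulk is selected as a result.

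That the choice of a submodel can inflate the $t$ statistic of another variable is familiar from post-selection inference (Berk, Brown, Buja, Zhang, and Zhao, 2013). There the submodel may be chosen for the purpose. Here it has to be the global minimizer of (2), and the inflation has to affect almost all variables simultaneously.

### 5.2. A Matching Bound

**THEOREM 5.** *For each $\tau_1>0$ there is a $c>0$ such that, for all $\tau\ge\tau_1$, $0<\mu\le1$, and $\mathbf X\in\mathcal X(\mu)$, under pure noise,*

$$\mathbb P\{K-K_{\hat\alpha}\ge c\min(K,\Lambda)\}\ge1-\exp\{-c\min(K,\Lambda)\}.$$

When $\tau\ge\tau_0$ and $\mu$ is as in Theorem 4, the number of noise variables that the procedure can be relied on to reject therefore has order $\min(K,\Lambda)$. The two terms of $\Lambda$ separate the roles of the hyperparameters. Lowering $w$ protects against a fraction of all the regressors. Raising the hypervariance protects against a number that grows only logarithmically in $\tau$.

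### 5.3. Consequences for the Two Hierarchies

Let $\Omega(\mu)=\inf_{\mathbf X\in\mathcal X(\mu)}\mathbb E(K-K_{\hat\alpha})$ under pure noise. Say that *nearly full selection is possible* if $K_{\hat\alpha}/K\xrightarrow{\rm p}1$ under pure noise along some sequence of designs in $\mathcal X(\mu)$.

**COROLLARY 1.** *Let $w=1/2$, let $\gamma$, $\sigma^2$, and $r$ be fixed, and let $K=\lfloor n^a\rfloor$ with $0<a\le1$.*

*(i) In the nonscaled hierarchy, nearly full selection is possible if and only if $K\mu^2/\log n\to\infty$. If $\mu=1$ or $\mu\le K^{-1/(2r)}$, then $\Omega(\mu)\asymp\min\{K,\mu^{-2}\log n\}$.*

*(ii) In the rescaled hierarchy with $\gamma\ge\tau_0$, nearly full selection is possible if and only if $K\mu^2\to\infty$.*

*(iii) In the rescaled hierarchy with any $\gamma>0$, nearly full selection is possible if $K\mu^3/\log K\to\infty$. Moreover, $\Omega(1)\asymp\log K$.*

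Parts (i) and (ii) measure the protection supplied by the BIC-like penalty. It raises the correlation needed for nearly full selection by a factor of only $\sqrt{\log n}$. With unrestricted correlations, the two hierarchies have worst cases of the same order.

## 6. DISCUSSION

The orthogonal analysis of the highest posterior model points to underfitting as its main weakness. For the nonscaled hierarchy, in the setting of Table 1, that analysis is a reliable guide for correlations up to order $\sqrt{\log n/K}$. Above this level the opposite failure becomes possible. The cause is the determinant penalty of an independent slab, which charges for the volume spanned by the regressors. BIC charges for their number and is unaffected.

These are worst-case results. The designs are nearly singular although their pairwise correlations can be small, so they do not conflict with consistency under eigenvalue conditions, or with the simulations of Dey et al. (2008). The threshold constants in Theorems 1 and 2 are moderate. By contrast, our proof gives extremely large values of $\tau_0$ and $C_r$. Theorem 4 identifies orders of magnitude and rules out general guarantees, but it does not predict behavior at ordinary sample sizes.

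We have not located the consistency threshold for $K\mu^2/\log n$ more precisely than between 1 and 5. For the rescaled hierarchy with $\gamma<\tau_0$, the correlation needed for nearly full selection is determined only to lie between $K^{-1/2}$ and $K^{-1/3}$, up to a logarithmic factor. Estimated variances and nonnormal errors are not treated.

## APPENDIX A: Proofs

Let $\mathbf Z$ denote a standard normal vector. We use Lemma 1 of Laurent and Massart (2000) in the following form: for $0\le a_i\le1$ and $t>0$,

$$\mathbb P\Big\{\sum_ia_iZ_i^2>\sum_ia_i+2\Big(t\sum_ia_i^2\Big)^{1/2}+2t\Big\}\le e^{-t}.\tag{A.1}$$

In particular, for $0<\eta\le1$, a $\chi_k^2$ variable exceeds $(1+\eta^{-1})k+(2+\eta)x$ with probability at most $e^{-x}$. Take $x=k\log(K/k)+2k+t$ and use $\binom Kk\le(eK/k)^k$. With probability at least $1-e^{-t}$, for all nonempty $\alpha$,

$$\|\mathbf P_\alpha\mathbf Z\|^2\le K_\alpha B(K_\alpha/K)+3t,\qquad B(s)=(2+\eta)\log(1/s)+7+\eta^{-1}.\tag{A.2}$$

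If $K\le n^{1/2-\eta}$ and $t=\sqrt{\log n}$, the bound is eventually smaller than $K_\alpha\log n$. This gives the standard fact about BIC quoted in Section 1.2.

Next let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\mathbf G_\alpha$, where $k=K_\alpha\ge1$. For $\mathbf X\in\mathcal X(\mu)$,

$$\sum_j\lambda_j=k,\qquad\sum_j\lambda_j^2\le k(1+k\mu^2).\tag{A.3}$$

The function $\lambda^{-1}\log(1+\tau\lambda)=\int_0^\tau(1+s\lambda)^{-1}ds$ is convex and decreasing. Jensen's inequality with weights $\lambda_j/k$ yields

$$\operatorname{pen}(\alpha)\ge\frac{K_\alpha\log(1+\tau)}{1+K_\alpha\mu^2}.\tag{A.4}$$

**Proof of Theorem 1.** Put $\mathbf Z=\boldsymbol\varepsilon/\sigma$, $\ell=\log(1+\tau)=\log n+O(1)$, and $t=\sqrt{\log n}$. We first show that, with probability tending to one,

$$\|\mathbf P_\alpha\mathbf Z\|^2\le(1-\eta/2)\operatorname{pen}(\alpha)\quad\text{for all }\alpha.\tag{A.5}$$

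Choose $\delta>0$ so that $sB(s)\le\eta/2$ for $0<s\le\delta$. If $s=K_\alpha/K\in(0,\delta]$, then for large $n$,

$$(1+K_\alpha\mu^2)B(s)\le(2+\eta)\log K+O(1)+K\mu^2sB(s)\le(1-\eta)\log n.$$

By (A.2) and (A.4), $\|\mathbf P_\alpha\mathbf Z\|^2\le(1-\eta+o(1))\operatorname{pen}(\alpha)+3t$.

If $s>\delta$, apply (A.1) to the projection onto all $K$ columns to get $\|\mathbf P_\alpha\mathbf Z\|^2\le(1+\eta/4)K+O(t)$. By (A.4),

$$K/\operatorname{pen}(\alpha)\le(\delta^{-1}+K\mu^2)/\ell\le1-\eta+o(1).$$

Every nonempty model has $\operatorname{pen}(\alpha)\ge\ell$, and $t=o(\ell)$. The two cases therefore give (A.5).

For (i), (A.5) and $\|\mathbf X\boldsymbol\beta_0\|^2=o(\ell)$ imply that $\|\mathbf P_\alpha\mathbf z\|^2<\operatorname{pen}(\alpha)$ for all nonempty $\alpha$. Hence $\Phi(\alpha)\ge\|\mathbf z\|^2-\|\mathbf P_\alpha\mathbf z\|^2+\operatorname{pen}(\alpha)>\Phi(\emptyset)$.

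For (ii), let $k_0=K_{\alpha_0}$ and $\bar\alpha=\hat\alpha\cup\alpha_0$. Since $\mathbf z=\mathbf Z+\mathbf A\boldsymbol\beta_0/\sqrt\gamma$, (2) gives $\Phi(\alpha_0)\le\|\mathbf Z\|^2+k_0\ell+O(1)$. Also $\Phi(\hat\alpha)\ge\|(\mathbf I-\mathbf P_{\hat\alpha})\mathbf z\|^2+\operatorname{pen}(\hat\alpha)$. Comparing the two,

$$\operatorname{pen}(\hat\alpha)+\|(\mathbf P_{\bar\alpha}-\mathbf P_{\hat\alpha})\mathbf z\|^2\le\|\mathbf P_{\bar\alpha}\mathbf Z\|^2+k_0\ell+O(1).\tag{A.6}$$

Use (A.5) and $\operatorname{pen}(\bar\alpha)\le\operatorname{pen}(\hat\alpha)+k_0\ell$ to see that both terms on the left are $O(\ell)$. By (A.4) and $\mu\to0$, $K_{\hat\alpha}$ is at most a constant $k_1$.

Uniformly over models of bounded size, $\mathbf G_\alpha-\mathbf I\to\mathbf 0$. If $\hat\alpha$ missed a true variable, we would have $\|(\mathbf P_{\bar\alpha}-\mathbf P_{\hat\alpha})\mathbf z\|\ge c\sqrt n-O(\sqrt\ell)$, which is impossible. Thus $\hat\alpha$ consists of $\alpha_0$ and $j\le k_1$ further variables, and $\operatorname{pen}(\hat\alpha)=(k_0+j)\ell+o(1)$. Now (A.6) gives $j\ell\le\|\mathbf P_{\hat\alpha}\mathbf Z\|^2+O(1)$.

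For each $j$ there are at most $K^j$ such models. By (A.1), with probability tending to one they all satisfy $\|\mathbf P_\alpha\mathbf Z\|^2\le(2+\eta)j\log K+O(t)\le(1-\eta)j\log n+O(t)$. Hence $j=0$. ∎

**Proof of Theorem 2.** Let $p$ be the smallest prime with $p\equiv3\pmod4$ and $p^2\ge K/(5\log n)$, and put $D=p^2$. By the prime number theorem for arithmetic progressions, $D\sim K/(5\log n)$. We have $1/p\le\mu$, and $p^3\ge K$ for large $n$.

We use a signed version of the construction of DeVore (2007). Let $\chi$ be the Legendre symbol, modified so that $\chi(0)=1$. Since $p\equiv3\pmod4$, we have $\sum_t\chi(t)\chi(t+c)=-1$ for $c\ne0$. For $(a,b,c)\in\mathbb F_p^3$, take the vector indexed by $\mathbb F_p^2$ with entry $\chi(t+c)/\sqrt p$ at each point $(t,at+b)$ and zeros elsewhere. Distinct lines share at most one point, so these $p^3$ unit vectors have inner products at most $1/p$ in absolute value.

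Let $\mathbf V$ contain $K$ of them, and let $\mathbf A$ consist of $\sqrt{\tau-2}\,\mathbf V$ stacked on $\sqrt2\,\mathbf I_K$. By Section 3.2 this defines a design in $\mathcal X(\mu)$. Write $\mathbf z=(\mathbf z_0,\mathbf Z)$ accordingly.

Put $\alpha=\{k:\tfrac23Z_k^2>\log3\}$ and $\boldsymbol\theta=\sqrt2\,\mathbf Z_\alpha/3$. Let $\tilde{\boldsymbol\theta}$ be the projection of $\boldsymbol\theta$ onto the kernel of $\mathbf V_\alpha$. Given $\alpha$, the coordinates of $\boldsymbol\theta$ are independent and centered, with a common constant variance. Therefore $\mathbb E\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|^2=O(D)=o(K)$. Moreover,

$$\|\mathbf z-\mathbf A_\alpha\tilde{\boldsymbol\theta}\|^2+\|\tilde{\boldsymbol\theta}\|^2=\|\mathbf z\|^2-\tfrac23\|\mathbf Z_\alpha\|^2+3\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|^2.$$

By the arithmetic-geometric mean inequality,

$$\operatorname{pen}(\alpha)\le K_\alpha\log3+D\log(1+\tau K/D)=K_\alpha\log3+(\tfrac15+o(1))K.$$

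Since $\mathbb E(\tfrac23Z_1^2-\log3)_+>0.213$, the law of large numbers shows that, with probability tending to one,

$$\|\mathbf P_{\hat\alpha}\mathbf z\|^2\ge\Phi(\emptyset)-\Phi(\hat\alpha)\ge\Phi(\emptyset)-\Phi(\alpha)\ge0.01K.$$

Apply (A.2) with $\eta=1$ and $t=\sqrt K$. Because $sB(s)\to0$ as $s\to0$, the ratio $K_{\hat\alpha}/K$ is bounded below by an absolute positive constant. ∎

**Proof of Theorem 3.** Take $\mathbf A=\sqrt\tau\,\mathbf G^{1/2}$ and $\mathbf z=\mathbf Z\in\mathbb R^K$. The matrix $\boldsymbol\Delta=\mathbf G^{1/2}-\mathbf I$ satisfies $\|\boldsymbol\Delta\|_F^2\le\|\mathbf G-\mathbf I\|_F^2\le K^2\mu^2=o(K)$. Uniformly in $\alpha$,

$$|\operatorname{pen}(\alpha)-K_\alpha\log(1+\tau)|\le\tau\sqrt K\,\|\mathbf G-\mathbf I\|_F=o(K).$$

Put $\ell=\omega+\log(1+\tau)$ and $\rho=\tau/(1+\tau)$. For an orthogonal design and data $\mathbf y$, criterion (2) is

$$\Phi^\circ(\alpha;\mathbf y)=\sum_{k\notin\alpha}y_k^2+\sum_{k\in\alpha}\Big(\frac{y_k^2}{1+\tau}+\ell\Big).$$

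Its minimum over $\alpha$ is $F(\mathbf y)=\|\mathbf y\|^2/(1+\tau)+\sum_k\varphi(y_k)$, where $\varphi(y)=\min(\rho y^2,\ell)$. At $\mathbf y=\mathbf Z$ the minimum is attained by $\alpha^\circ=\{k:Z_k^2\ge\psi^*\}$, with coefficients $\theta_k^\circ=\sqrt\tau Z_k\mathbb I\{k\in\alpha^\circ\}/(1+\tau)$. These are independent and centered, so $\mathbb E\|\boldsymbol\Delta\boldsymbol\theta^\circ\|^2=o(K)$. It follows that

$$\Phi(\hat\alpha)\le\Phi(\alpha^\circ)\le F(\mathbf Z)+o_p(K).\tag{A.7}$$

Let $\eta\to0$ so slowly that $R=K^2\mu^2/\eta^2$ satisfies $R\log(1/\eta)=o(K)$. Let $\mathbf Q$ project onto the eigenvectors of $\boldsymbol\Delta$ whose eigenvalues exceed $\eta$ in absolute value. Its rank is at most $R$. Let $\hat{\boldsymbol\theta}$ be the minimizer in (2) for $\hat\alpha$, padded with zeros, and put $\hat{\mathbf b}=\sqrt\tau\,\mathbf Q\boldsymbol\Delta\hat{\boldsymbol\theta}$. Since $\|\hat{\boldsymbol\theta}\|\le\|\mathbf Z\|$ and $\|\mathbf A\hat{\boldsymbol\theta}\|\le2\|\mathbf Z\|$,

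$$\|\hat{\mathbf b}\|\le(2+\sqrt\tau)\|\mathbf Z\|,\qquad\|\mathbf A\hat{\boldsymbol\theta}-\sqrt\tau\,\hat{\boldsymbol\theta}-\hat{\mathbf b}\|\le\eta\sqrt\tau\,\|\mathbf Z\|.$$

Consequently

$$\Phi(\hat\alpha)\ge\Phi^\circ(\hat\alpha;\mathbf Z-\hat{\mathbf b})-o_p(K)\ge F(\mathbf Z-\hat{\mathbf b})-o_p(K).\tag{A.8}$$

For fixed $C$, the ball of radius $C\sqrt K$ in the range of $\mathbf Q$ has an $\eta\sqrt K$-net of size at most $(1+2C/\eta)^R=e^{o(K)}$. The function $\varphi$ is bounded and Lipschitz. Hoeffding's inequality on the net therefore shows that $\sum_k\varphi(Z_k-b_k)$ is within $o_p(K)$ of its mean, uniformly over the ball.

Because $\varphi$ is even and nondecreasing in $|y|$, we have $\mathbb E\varphi(Z_k-b_k)\ge\mathbb E\varphi(Z_k)$. Also $|\hat{\mathbf b}'\mathbf Z|\le\|\hat{\mathbf b}\|\,\|\mathbf Q\mathbf Z\|=o_p(K)$. Hence

$$F(\mathbf Z-\hat{\mathbf b})\ge F(\mathbf Z)+\|\hat{\mathbf b}\|^2/(1+\tau)-o_p(K).$$

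With (A.7) and (A.8), this gives first $\|\hat{\mathbf b}\|^2=o_p(K)$ and then $\Phi^\circ(\hat\alpha;\mathbf Z)-F(\mathbf Z)=o_p(K)$.

The last difference is the sum of $|\rho Z_k^2-\ell|$ over the variables on which $\hat\alpha$ and $\alpha^\circ$ disagree. For each $\delta>0$, their number is thus at most $\#\{k:|\rho Z_k^2-\ell|\le\delta\}+o_p(K)$. Letting $\delta\to0$ shows that it is $o_p(K)$. The law of large numbers for $K_{\alpha^\circ}$ completes the proof. ∎

The proof of Theorem 4 is in Appendix B.

**Proof of Theorem 5.** Put $\rho(y)=y/(1+y)$ and $\vartheta(y)=\log(1+y)-\rho(y)$. Since $\log(1+y)=-\log(1-\rho(y))$, we have $\vartheta\ge\rho^2/2$.

Let $x_1\ge\dots\ge x_K$ be the eigenvalues of $\tau\mathbf G$, and put $S=\sum_i\rho(x_i)^2$. The fit $\mathbf z'(\mathbf I-\boldsymbol\Sigma_\alpha^{-1})\mathbf z$ is largest for the full model, where it has the law of $\sum_i\rho(x_i)Z_i^2$. By (A.1) and $\Phi(\hat\alpha)\le\Phi(\emptyset)$, with probability at least $1-e^{-t}$,

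$$\operatorname{pen}(\hat\alpha)+\omega K_{\hat\alpha}\le\sum_i\rho(x_i)+S/4+6t.$$

Write $k=K_{\hat\alpha}$ and $m=K-k$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\mathbf G_{\hat\alpha}$, and put $H=\sum_j\vartheta(\tau\lambda_j)$. Cauchy interlacing gives $\tau\lambda_j\ge x_{j+m}$. Therefore $\sum_i\rho(x_i)\le m+\sum_j\rho(\tau\lambda_j)$ and $S\le m+2H$. Substituting,

$$H/2+\omega k\le5m/4+6t.\tag{A.9}$$

There is nothing to prove if $m\ge K/2$, so assume $k>K/2$. Put $b=1+K\mu^2$. By (A.3), the eigenvalues above $2b$ sum to at most $k/2$. Those below $1/4$ sum to at most $k/4$. Hence those in $[1/4,2b]$ sum to at least $k/4$.

For $y\ge\tau_1/4$ we have $\vartheta(y)\ge c_1\log(e+y)$, where $c_1>0$ depends only on $\tau_1$. Since $\lambda^{-1}\log(e+\tau\lambda)$ is decreasing,

$$H\ge\frac{c_1k\log(e+2\tau b)}{8b}\ge\frac{c_1}{32}\min\{K,\ \mu^{-2}\log(e+\tau K\mu^2)\}.$$

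The left side of (A.9) is thus at least $c_2\min(K,\Lambda)$, with $c_2>0$ depending only on $\tau_1$. Take $t=c_2\min(K,\Lambda)/12$. ∎

**Proof of Corollary 1.** Bernoulli's inequality gives $e^\Lambda\ge1+\tau K$. Under the conditions of Theorem 4, therefore, $\Omega(\mu)\le\min\{K,\ C_rJ^*\Lambda+1/\tau\}$. Since $\min(K,\Lambda)\ge1$, Theorem 5 gives $\Omega(\mu)\ge c'\min(K,\Lambda)$.

In the nonscaled hierarchy, $J^*=1$ for large $n$ and $\min(K,\Lambda)\asymp\min\{K,\mu^{-2}\log n\}$. In the rescaled hierarchy, $\Lambda/K=\log(e+\gamma K\mu^2)/(K\mu^2)$ and $J^*=O(1/\mu)$, with $J^*=1$ when $\gamma\ge\tau_0$. The claims about $\Omega$ follow.

For the sufficiency claims, apply Theorem 4 with $r=2$ and with $\min(\mu,K^{-1/4})$ in place of $\mu$. In each case $J^*\Lambda=o(K)$ and $\Lambda\to\infty$. If the condition in (i) or (ii) fails, then $\min(K,\Lambda)\asymp K$ along a subsequence, and Theorem 5 rules out nearly full selection. ∎

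## APPENDIX B: Construction of the Least Favorable Design

We need nearly orthogonal vectors that also cancel exactly. A *regular simplex* in $\mathbb R^{p-1}$ is a set of $p$ unit vectors with pairwise inner products $-1/(p-1)$. Its vertices sum to zero and satisfy $\sum\mathbf v\mathbf v'=p\,\mathbf I/(p-1)$. The following lemma is a variant of the classical character sum construction (see, e.g., Nelson and Temlyakov, 2011).

**LEMMA B.1.** *Let $r\ge1$ and let $p>2r+1$ be prime. There are $p^r$ regular simplices in $\mathbb R^{p-1}$ such that any two of the $p^{r+1}$ vertices have inner product at most $3(r+1)/\sqrt p$ in absolute value.*

**Proof.** For $f(t)=a_0t+a_1t^3+\dots+a_rt^{2r+1}$ over $\mathbb F_p$, define the unit vector

$$\mathbf v_f=\sqrt{\frac2{p-1}}\,\Big(\cos\frac{2\pi f(t)}p,\ \sin\frac{2\pi f(t)}p\Big)_{t=1,\dots,(p-1)/2}.$$

Because the polynomials are odd,

$$\mathbf v_f'\mathbf v_g=\frac1{p-1}\Big(\sum_{t\in\mathbb F_p}e^{2\pi i(f-g)(t)/p}-1\Big).$$

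By Weil (1948), the exponential sum of a polynomial of degree $k$, where $1\le k<p$, has modulus at most $(k-1)\sqrt p$. This gives the bound. The sum vanishes when $k=1$, so varying $a_0$ alone produces a regular simplex. ∎

**Proof of Theorem 4.** Let $d=h^2\ge10^4$, where $h$ is an integer. The phrase "for large $d$" will impose finitely many further conditions, none involving another parameter, so $d$ is an absolute constant.

*Step 1. A single block.* Put $R=e^{d/2}$. For $\mathbf s\in\{-1,1\}^d$, define the unit vector

$$\mathbf u_{\mathbf s}=(1,\ \mathbf s/\sqrt d)/\sqrt2\in\mathbb R^{1+d}.$$

Let $\mathbf s\mapsto\mathbf f_{\mathbf s}\in\mathbb R^{1+h}$ be a bijection onto the grid $\{1\}\times\{0,2^{-h},\dots,1-2^{-h}\}^h$. Then $1\le\|\mathbf f_{\mathbf s}\|^2\le1+h$. By Lagrange's identity,

$$\|\mathbf f_{\mathbf s}\|^2\|\mathbf f_{\mathbf t}\|^2-(\mathbf f_{\mathbf s}'\mathbf f_{\mathbf t})^2\ge4^{-h}\quad\text{for }\mathbf s\ne\mathbf t.\tag{B.1}$$

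Define $\tau_0=2^dd\{1+R(1+h)\}$. We distinguish two cases.

- Case A: $\tau\ge\tau_0$ and $\mu<1$. Put $J=1$.
- Case B: all other values. Put $J=\lceil\tau_0/(\mu\tau)\rceil$.

In both cases $1/\tau\le J\le2\tau_0J^*$. Let $\mathbf C$ be the matrix with $q=2^{d+1}J$ columns, consisting of $J$ copies of each vector

$$\sqrt{d/(2J)}\,\big(\mathbf u_{\mathbf s},\ \pm\sqrt R\,\mathbf f_{\mathbf s}\big).$$

We call $\mathbf s$ the label of such a column. Each column has squared norm at most $\tau_0/q$, so $\|\mathbf C\|^2\le\tau_0$. In Case B each squared norm is at most $\mu\tau/2$.

*Step 2. The dimensions.* If $\mu<1$, choose a prime $p$ between $P=\{2^{d+5}(r+1)/\mu\}^2$ and $2P$, and use the simplices of Lemma B.1. Their vertices have inner products bounded by $\nu=\mu/2^{d+3}$. There are at least $K+p$ vertices, because $p^r\ge\mu^{-2r}\ge K$. If $\mu=1$, take $p=2$ and use as many copies of the simplex $\{-1,1\}$ as needed.

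Put $D=p-1$, so that $\mu^{-2}/2\le D\le C_r'\mu^{-2}$. We can therefore choose an integer $N\le C_r''\Lambda$ with

$$N\ge p,\qquad N\ge(D+1)\log(101+\tau K/D)+\omega K,\qquad N\ge C_0\Lambda,\tag{B.2}$$

where $C_0$ is an absolute constant fixed in Step 4.

Put $M=qN$, which is at most a constant depending on $r$ times $J^*\Lambda$. If $K\le1000M$, the theorem holds trivially for an orthogonal design once $C_r$ is large enough. Otherwise let $L$ be the largest multiple of $p$ not exceeding $K-M$. Then $L\ge900M$.

The design will have $M$ block columns and $L$ bulk columns. Fewer than $p$ columns remain. We make these mutually orthogonal and orthogonal to all the others. They contribute a separate term to (3), and we ignore them until the final count.

*Step 3. The design.* We work in $\mathbb R^D\oplus(\mathbb R^{1+d}\oplus\mathbb R^{1+h})^N$, and call $\mathbb R^D$ the shared space. Let $\mathbf e_i$ be the first coordinate vector of the $i$th copy of $\mathbb R^{1+d}$, and put $\mathbf x=\sum_i\mathbf e_i$.

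Let $\mathbf U=(\mathbf U_1,\dots,\mathbf U_N)$ consist of $M$ vertices taken from $\lceil M/p\rceil$ simplices, in groups of $q$. Let $\mathbf V=(\mathbf v_1,\dots,\mathbf v_L)$ consist of all the vertices of $L/p$ other simplices. Then

$$\|\mathbf U\|^2\le2M/D,\qquad\mathbf V\mathbf 1=\mathbf 0,\qquad\mathbf V\mathbf V'=(L/D)\mathbf I.$$

The columns of block $i$ equal $\mathbf C$ in the $i$th copy of $\mathbb R^{1+d}\oplus\mathbb R^{1+h}$, equal $\mathbf U_i\mathbf T_i$ in the shared space, and vanish elsewhere. In Case B, $\mathbf T_i$ is the positive diagonal matrix that gives each column squared norm $\tau$. In Case A we have $\mathbf U_i'\mathbf U_i\succeq(1-q\nu)\mathbf I=\tfrac34\mathbf I$, and we set

$$\mathbf T_i=(\mathbf U_i'\mathbf U_i)^{-1/2}(\tau\mathbf I-\mathbf C'\mathbf C)^{1/2}.$$

This makes the Gram matrix of the block exactly $\tau\mathbf I$. In both cases $\|\mathbf T_i\|^2\le2\tau$, so the shared part $\mathbf W=(\mathbf U_1\mathbf T_1,\dots,\mathbf U_N\mathbf T_N)$ satisfies

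$$\|\mathbf W\|^2\le4\tau M/D.\tag{B.3}$$

The bulk columns are

$$\sqrt{\tilde\tau}\,\mathbf v_k+\delta\mathbf x,\qquad\text{where }\delta^2=\frac{100}{LN},\quad\tilde\tau=\tau-\frac{100}L.$$

In Case A, $L\ge900p\ge900\mu^{-2}$, so $\|\delta\mathbf x\|\le\mu/3$. In Case B, $L\ge900J\ge900/(\mu\tau)$. In both cases $\|\delta\mathbf x\|^2\le\mu\tau/2$ and $\tilde\tau\ge\tau/2$.

All columns have squared norm $\tau$. We check that their inner products are at most $\mu\tau$ in absolute value, which is automatic if $\mu=1$. In Case B with $\mu<1$, the shared parts contribute at most $\nu\tau$ and the other parts at most $\mu\tau/2$.

In Case A, columns in the same block are orthogonal. The shared parts of any other pair are combinations of disjoint sets of vertices, with coefficient vectors of $\ell_1$ norm at most $\sqrt{2q\tau}$. They contribute at most $2q\tau\nu=\mu\tau/2$. The other parts contribute nothing unless one column is in the bulk, and then at most $\mu\sqrt\tau/3\le\mu\tau/2$.

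*Step 4. A likely event.* Let $\mathbf z$ be standard normal. Write $\mathbf z_0$ for its shared part and $(\zeta_i,\mathbf z_i,\tilde{\mathbf z}_i)\in\mathbb R\oplus\mathbb R^d\oplus\mathbb R^{1+h}$ for its $i$th part. Put $\mathbf s_i=\operatorname{sign}(\mathbf z_i)$ and $\kappa=\sqrt{2/\pi}<0.8$. Call block $i$ *good* if

$$|\zeta_i|\le\sqrt d/20,\qquad\|\mathbf z_i\|_1\le0.8d,\qquad\|\mathbf z_i\|^2\ge0.99d.$$

For large $d$ this has probability at least 0.995. Define

$$\text{Res}=\|\mathbf z_0\|^2+\sum_{i=1}^N\big(\zeta_i^2+\|\mathbf z_i-\kappa\mathbf s_i\|^2+\|\tilde{\mathbf z}_i\|^2\big).$$

Its mean is $D+N\{2+h+(1-2/\pi)d\}$, which is at most $0.37dN$ for large $d$.

Let $\mathcal E$ be the event that at least $0.99N$ blocks are good and $\text{Res}\le0.38dN$. Hoeffding's inequality and Bernstein's inequality for subexponential variables give $\mathbb P(\mathcal E^c)\le2e^{-cN}$ for an absolute $c>0$. Since $\Lambda\ge1$, we can choose $C_0$ so that $\mathbb P(\mathcal E^c)\le e^{-\Lambda}/2$. Steps 5–7 are deterministic and assume $\mathcal E$.

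*Step 5. An upper bound on the minimum of $\Phi$.* Let $\alpha^*$ contain the whole bulk and, in each block $i$, the $2J$ columns with label $\mathbf s_i$. Give each of these block columns the coefficient $\kappa/\sqrt J$. The resulting vector $\boldsymbol\theta_{\rm blk}$ has squared norm $2\kappa^2N\le2N$, and it contributes $(\kappa\sqrt d,\ \kappa\mathbf s_i,\ \mathbf 0)$ to the $i$th part. Give the bulk the coefficients

$$\boldsymbol\theta_{\rm bulk}=-\frac{\kappa\sqrt d}{\delta L}\mathbf 1-\frac D{L\sqrt{\tilde\tau}}\mathbf V'\mathbf W\boldsymbol\theta_{\rm blk}.$$

The bulk then contributes $-\kappa\sqrt d\,\mathbf x-\mathbf W\boldsymbol\theta_{\rm blk}$, so the squared residual is exactly Res. By (B.3),

$$\|\boldsymbol\theta_{\rm bulk}\|^2=\frac{\kappa^2dN}{100}+\frac D{L\tilde\tau}\|\mathbf W\boldsymbol\theta_{\rm blk}\|^2\le0.007dN+\frac{16MN}L\le0.007dN+N.$$

By Fischer's inequality, $\operatorname{pen}(\alpha^*)$ is at most the sum of the log determinants of the principal submatrices of $\boldsymbol\Sigma_{\alpha^*}$ on the shared space and on its complement. The first is at most $D\log(1+\tau K/D)$, by the arithmetic-geometric mean inequality.

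The second submatrix is the identity plus $100\,\mathbf x\mathbf x'/N$ plus, for each $i$, the rank one terms $d\,\mathbf u_{\mathbf s_i}\mathbf u_{\mathbf s_i}'$ and $dR\,\mathbf f_{\mathbf s_i}\mathbf f_{\mathbf s_i}'$. Its log determinant is at most

$$\log101+N\log(1+d)+N\log\{1+dR(1+h)\}=N\{d/2+O(\log d)\}.$$

Using (B.2), we conclude for large $d$ that

$$\Phi(\hat\alpha)\le\Phi(\alpha^*)\le(0.38+0.007+0.5)dN+O(N\log d)\le0.9dN.\tag{B.4}$$

*Step 6. Every minimizer uses the bulk to make a large shift.* Let $\hat{\boldsymbol\theta}$ be the minimizer in (2) for $\hat\alpha$, padded with zeros. Let $\bar\theta$ be the average of its $L$ bulk coordinates, and put $b=\delta L\bar\theta$. Outside the shared space the bulk contributes $b\mathbf x$. We claim that $|b|>\sqrt d/5$.

Let $a_{i\mathbf s}$ be $d/(2J)$ times the number of selected columns in block $i$ with label $\mathbf s$, and put $\mathbf y_i=(\zeta_i-b,\ \mathbf z_i)$. Because $\boldsymbol\Sigma_{\hat\alpha}\succeq\mathbf I$, its determinant is at least that of its principal submatrix on the $N$ copies of $\mathbb R^{1+h}$. In the quadratic part of (2), keep only the residual in the $N$ copies of $\mathbb R^{1+d}$ and the block coefficients, and minimize over the latter. This gives

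$$\Phi(\hat\alpha)\ge\sum_{i=1}^N\Big[\log\det\Big(\mathbf I+R\sum_{\mathbf s}a_{i\mathbf s}\mathbf f_{\mathbf s}\mathbf f_{\mathbf s}'\Big)+\mathbf y_i'\Big(\mathbf I+\sum_{\mathbf s}a_{i\mathbf s}\mathbf u_{\mathbf s}\mathbf u_{\mathbf s}'\Big)^{-1}\mathbf y_i\Big].\tag{B.5}$$

Suppose that $|b|\le\sqrt d/5$, and fix a good block $i$. Put $a=\sum_{\mathbf s}a_{i\mathbf s}$ and $\tilde a=a-\max_{\mathbf s}a_{i\mathbf s}$. There are three possibilities.

(a) If $a\le1/d$, the quadratic form is at least $0.99d/(1+1/d)$.

(b) If $\tilde a>1/d$, the sum of $a_{i\mathbf s}a_{i\mathbf t}$ over unordered pairs of distinct labels is at least $a\tilde a/2\ge1/(2d^2)$. By the Cauchy–Binet formula and (B.1), the determinant is at least $R^24^{-h}/(2d^2)$. Its logarithm is at least $d-O(\sqrt d)$.

(c) If $\tilde a\le1/d<a$, the log determinant is at least $\log(Ra)\ge d/2-\log d$. Let $\mathbf s$ attain the maximum. The matrix being inverted is at most $(1+1/d)(\mathbf I+a_{i\mathbf s}\mathbf u_{\mathbf s}\mathbf u_{\mathbf s}')$, so the quadratic form is at least $\{\|\mathbf y_i\|^2-(\mathbf u_{\mathbf s}'\mathbf y_i)^2\}/(1+1/d)$. With $y=|\zeta_i-b|\le\sqrt d/4$,

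$$\|\mathbf y_i\|^2-(\mathbf u_{\mathbf s}'\mathbf y_i)^2\ge0.99d+y^2-\tfrac12(y+0.8\sqrt d)^2\ge0.5d.$$

The last step holds because the middle expression decreases in $y$ on $[0,\sqrt d/4]$ and equals $0.50125d$ at the right endpoint.

For large $d$, each possibility makes the $i$th term of (B.5) at least $0.98d$. All terms are nonnegative, so $\Phi(\hat\alpha)\ge0.97dN$, contrary to (B.4). This proves the claim, and hence

$$L\bar\theta^2=b^2N/100>dN/2500.\tag{B.6}$$

*Step 7. Few bulk columns are omitted.* Let $E$ be the set of omitted bulk columns. We compare $\hat\alpha$ with $\alpha^+=\hat\alpha\cup E$. Let $\mathbf B$ be the matrix of all bulk columns. Then $\|\mathbf B\|^2\le100+\tau K/D$, and the projection onto the row space of $\mathbf B$ is

$$\boldsymbol\Pi=(D/L)\mathbf V'\mathbf V+\mathbf 1\mathbf 1'/L.$$

Every diagonal entry of $\boldsymbol\Pi$ equals $(D+1)/L$.

First consider the penalty. Put $\varrho=\|\mathbf B\|^2/(1+\|\mathbf B\|^2)$. Since $\boldsymbol\Sigma_{\alpha^+}\succeq\mathbf I+\mathbf B\mathbf B'$, we have $\mathbf B'\boldsymbol\Sigma_{\alpha^+}^{-1}\mathbf B\preceq\varrho\boldsymbol\Pi$. Thus $\mathbf H=\mathbf B_E'\boldsymbol\Sigma_{\alpha^+}^{-1}\mathbf B_E$ has eigenvalues in $[0,\varrho]$ and trace at most $\varrho|E|(D+1)/L$. By convexity of $-\log(1-x)$ on $[0,\varrho]$,

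$$\operatorname{pen}(\alpha^+)-\operatorname{pen}(\hat\alpha)=-\log\det(\mathbf I-\mathbf H)\le\frac{|E|(D+1)}L\log(1+\|\mathbf B\|^2).$$

By (B.2), the last two terms of (2) together increase by at most $|E|N/L$.

Now consider the quadratic part. In $\alpha^+$ we may replace $\hat{\boldsymbol\theta}_{\rm bulk}$ by $\boldsymbol\Pi\hat{\boldsymbol\theta}_{\rm bulk}=\bar\theta\mathbf 1+\boldsymbol\phi$, where $\boldsymbol\phi=(D/L)\mathbf V'\mathbf V\hat{\boldsymbol\theta}_{\rm bulk}$. This leaves the residual unchanged. Since $\hat{\boldsymbol\theta}_{\rm bulk}$ vanishes on $E$, it lowers the squared coefficient norm by

$$\|(\mathbf I-\boldsymbol\Pi)\hat{\boldsymbol\theta}_{\rm bulk}\|^2\ge\sum_{k\in E}(\bar\theta+\phi_k)^2\ge\tfrac12|E|\bar\theta^2-\|\boldsymbol\phi\|^2.$$

Let $\mathbf r_0$ be the shared part of the residual. Then $\sqrt{\tilde\tau}\,\mathbf V\hat{\boldsymbol\theta}_{\rm bulk}=\mathbf z_0-\mathbf r_0-\mathbf W\hat{\boldsymbol\theta}_{\rm blk}$. By $\mathcal E$ and (B.4), each of $\|\mathbf z_0\|^2$, $\|\mathbf r_0\|^2$, and $\|\hat{\boldsymbol\theta}_{\rm blk}\|^2$ is at most $dN$. Using (B.3) and $D/\tau\le NJ\le M$,

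$$\|\boldsymbol\phi\|^2=\frac DL\|\mathbf V\hat{\boldsymbol\theta}_{\rm bulk}\|^2\le\frac{2D}{L\tau}\cdot3dN\Big(2+\frac{4\tau M}D\Big)\le\frac{36dNM}L.$$

Combining these bounds with (B.6) and the optimality of $\hat\alpha$,

$$0\le\Phi(\alpha^+)-\Phi(\hat\alpha)\le\frac NL\Big(|E|-\frac{d\,|E|}{5000}+36dM\Big).$$

Since $d\ge10^4$, it follows that $|E|\le360000M$. Counting also the block columns and the columns set aside in Step 2, on $\mathcal E$ every minimizer omits at most $m^*=360002M\le C_rJ^*\Lambda$ variables.

*Step 8. Full rank.* The correlation matrix $\mathbf G$ just constructed is singular. For $0<\epsilon<1$, the matrix $\mathbf G_\epsilon=(1-\epsilon)\mathbf G+\epsilon\mathbf I$ is nonsingular and obeys the same correlation bound. Its score vector in (3) can be realized as $\boldsymbol\xi_\epsilon=\sqrt{1-\epsilon}\,\boldsymbol\xi+\sqrt{\epsilon\tau}\,\mathbf Z$, with $\mathbf Z$ standard normal and independent of $\boldsymbol\xi$.

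On $\mathcal E$, every model omitting more than $m^*$ variables is strictly suboptimal at $\epsilon=0$. There are finitely many models, and (3) is continuous in $(\mathbf G,\boldsymbol\xi)$. So for each outcome in $\mathcal E$, these models remain strictly suboptimal for all small $\epsilon$. By Fatou's lemma,

$$\liminf_{\epsilon\to0}\mathbb P\{K-K_{\hat\alpha}\le m^*\text{ under }\mathbf G_\epsilon\}\ge1-e^{-\Lambda}/2.$$

Fix $\epsilon$ small enough that the probability is at least $1-e^{-\Lambda}$, and take any $\mathbf X$ with $\mathbf X'\mathbf X=n\mathbf G_\epsilon$. ∎
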